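# Measurement-Feedback Control with Simultaneous Data-Dependent Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret-optimal measurement-feedback controllers are designed for one complexity measure at a time, such as the energy or the pathlength of the disturbance. We ask for one controller that serves a whole class of measures. We consider the measures $\|\phi w\|^2+\|v\|^2$, where $w$ is the driving disturbance, $v$ is the measurement disturbance, and $\phi$ is any scalar causal filter of gain at most one. Let $\gamma(\phi)^2$ be the best regret constant for a controller that knows $\phi$. For a known linear system satisfying stabilizability, detectability and nondegeneracy assumptions, and for any $\Gamma$, we construct one controller whose regret is within a constant factor of the optimal bound for *every* $\phi$ with $\gamma(\phi)\le\Gamma$. The factor depends only on the system and $\Gamma$, and there is no additive term. When the channel from disturbance to measurement has no zeros on the unit circle, we determine the best factor for large $\Gamma$, up to system-dependent constants. It is of order $\Gamma^2$ if the noncausal benchmark ignores all disturbances that the sensors cannot see, and of order one otherwise. In the first case no linear controller attains any finite factor. The main tool is a multiplicative error bound for least-squares prediction with filters of unlimited length.

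## I. Introduction

A data-dependent regret bound compares a causal controller with the optimal noncausal controller, which knows the whole disturbance in advance. It bounds the difference in their costs by a measure of the complexity of the disturbance. Goel and Hassibi [1] obtained such bounds under measurement feedback. Their main theorems give an optimal linear controller for the joint energy of the driving disturbance $w$ and the measurement disturbance $v$, and a different one for the pathlength of $w$ and the energy of $v$.

The designer must therefore guess in which sense the disturbance will be simple. Pathlength suits a slow drift. A disturbance of period $\tau$ calls instead for the seasonal pathlength $\sum_t|w_t-w_{t-\tau}|^2$, and a vibration calls for a notch at its frequency. Each choice has the form $\|\phi w\|^2$ for a filter $\phi$, and each leads to its own controller.

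We show that $\phi$ need not be guessed. Let $\gamma(\phi)^2$ be the best constant in the bound $\mathrm{Reg}\le\gamma^2(\|\phi w\|^2+\|v\|^2)$, where $\phi$ is scalar with gain at most one. Under the standing assumptions of Section III, one controller meets all the bounds with $\gamma(\phi)\le\Gamma$, up to a factor depending only on the system and $\Gamma$ (Theorem 5).

The result is sharp if the channel from $w$ to the measurements has no zeros on the unit circle and hides nothing that matters to the benchmark. Our controller then satisfies
$$\mathrm{Reg}(w,v)\le c\,\Gamma^2\inf_{\phi:\ \gamma(\phi)\le\Gamma}\gamma(\phi)^2\big(\|\phi w\|^2+\|v\|^2\big),$$
where $c$ depends only on the system (Theorem 4). For large $\Gamma$, any controller that serves this class uniformly loses a factor of order $\Gamma^2$ on *every* measure (Theorem 2). Thus the exact constants of [1] cannot be kept, and the parameter $\Gamma$ cannot be removed. In these systems one controller achieves, for example,
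$$\mathrm{Reg}(w,v)\le c\Big(\inf_{\tau\ge1}\sum_t|w_t-w_{t-\tau}|^2+\|v\|^2\Big).$$
This implies both bounds of [1] up to a constant, and no linear controller achieves it (Theorem 1).

## II. Related Work

The closest work is [1]. Its full-information counterparts are [2] for energy and [3] for pathlength. Sabag, Lale and Hassibi [4] allow a general, prescribed weight in the full-information problem. Liu and Seiler [5] treat output feedback with a prescribed combination of energy and offline cost, as well as model uncertainty. Hajar, Sabag and Hassibi [6] compete against a noncausal controller that sees only the noisy measurements. All of these fix the complexity measure before the design.

Online learning methods adapt to the disturbance, usually at an additive cost that grows with the horizon. Examples are universal linear prediction [7], prediction against Luenberger observers [8], and controllers that combine policy regret with a competitive ratio [9]. Minimax adaptive estimation and control [10], [11] give energy-gain bounds for finite sets of models. Our class of measures is infinite-dimensional, and our bounds have no additive term.

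Several ingredients of the proofs are known. The reduction to estimation combines a completion of squares, as in [5], with the observer form of the Youla parameterization [12]. Hassibi and Kailath [13] proved energy-gain bounds for recursive least squares, with constants that depend on the regressors. We remove that dependence for convolutional regressors by commuting the learned filter with a comparator filter. Juditsky and Nemirovski used this device in offline denoising [14]. The lower bound uses a two-hypothesis argument of the kind familiar from adaptive estimation [15].

## III. Preliminaries

We consider the known system
$$x_{t+1}=Ax_t+B_uu_t+B_ww_t,\qquad y_t=Cx_t+v_t,\qquad t\in\mathbb Z,$$
with $w_t\in\mathbb R^p$ and cost $\sum_t(|Lx_t|^2+|u_t|^2)$. We write $\|\cdot\|$ for the $\ell_2$ norm and $\|x\|_t^2=\sum_{s\le t}|x_s|^2$.

An *instance* is a pair $d=(w,v)\in\ell_2$ that vanishes at all sufficiently negative times. The system starts at rest. A *controller* is any deterministic causal map from $y$ to $u$, possibly nonlinear and time-varying, that outputs zero until the first nonzero measurement. Its regret $\mathrm{Reg}(d)$ is its cost minus the least cost of a square-summable trajectory on $\mathbb Z$ driven by $w$. This is the benchmark of [1].

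Two assumptions hold throughout.

**(A1)** The pairs $(A,B_u)$ and $(A,B_w)$ are stabilizable, and $(A,C)$ and $(A,L)$ are detectable.

Let $P$ be the stabilizing solution of the LQR Riccati equation. Set $\Lambda=I+B_u^*PB_u$, $K=\Lambda^{-1}B_u^*PA$ and $A_c=A-B_uK$.

**(A2)** $B_u^*(A_c^*)^kPB_w\ne0$ for some $k\ge0$.

Assumption (A2) excludes only the case in which the benchmark is the LQR feedback law itself.

We write $\zeta=z^{-1}$ for the delay. A *filter* is a bounded function on the unit circle with real Fourier coefficients, acting by convolution. Causal filters extend analytically to $|\zeta|<1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the system.

**Complexity measures.** A *weight* is a nonzero scalar causal filter $\phi$ with $\|\phi\|_\infty\le1$. Define
$$\|d\|_\phi^2=\|\phi w\|^2+\|v\|^2.$$
Only $|\phi|$ matters, so we always replace $\phi$ by its outer factor [16]. Energy corresponds to $\phi=1$. Up to scaling, seasonal pathlength corresponds to $\phi_\tau=(1-\zeta^\tau)/2$, and pathlength to $\phi_1$.

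Let $\gamma_\pi(\phi)\in[0,\infty]$ be the least $\gamma$ such that the controller $\pi$ has $\mathrm{Reg}(d)\le\gamma^2\|d\|_\phi^2$ on all instances. Put
$$\gamma(\phi)=\inf_\pi\gamma_\pi(\phi),\qquad \mathcal W(\Gamma)=\{\phi:\gamma(\phi)\le\Gamma\}.$$

**Reduction to estimation.** Choose $E$ with $A-EC$ stable, and define
$$\hat x_{t+1}=A\hat x_t+B_uu_t+E\eta_t,\qquad \eta_t=y_t-C\hat x_t,\qquad q_t=\Lambda^{1/2}(u_t+K\hat x_t).$$
The error $\tilde x=x-\hat x$ obeys $\tilde x_{t+1}=(A-EC)\tilde x_t+B_ww_t-Ev_t$. Hence neither $\eta=C\tilde x+v$ nor the *target*
$$\theta_t=-\Lambda^{1/2}K\tilde x_t-\Lambda^{-1/2}B_u^*\sum_{k\ge0}(A_c^*)^kPB_ww_{t+k}\tag{1}$$
depends on the control. Write
$$\eta=Yd=Y_ww+Y_vv,\qquad \theta=Td=T_ww+T_vv.$$
These filters are rational, $Y$ is causal, and $Y_w$ is strictly causal. The lemmas of this section are proved in the Appendix.

**Lemma 1.** *Controllers correspond bijectively to causal maps $\eta\mapsto q$ that send $0$ to $0$, and linear controllers correspond to linear maps. The regret is $\|q-\theta\|^2$. Moreover, there is a causal filter $S$ with $YS=I$.*

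Suppose $w$ is an impulse at time $0$ and $v=0$. Then $\eta$, and therefore $q$, vanishes for $t\le0$. By (A2), the direction of the impulse can be chosen so that $\|\theta\|_0>0$. Hence $\gamma(\phi)\ge\gamma(1)>0$ for every weight. Taking $q=0$ shows that $\gamma(1)<\infty$.

The next two lemmas are the source of our lower bounds.

**Lemma 2.** *Let $t\le\infty$, and let $d,d'\in\ell_2(\mathbb Z)$ satisfy $\|Y(d-d')\|_t=0$. If $\gamma_\pi(\phi)$ and $\gamma_\pi(\psi)$ are finite, then*
$$\|T(d-d')\|_t\le\gamma_\pi(\phi)\|d\|_\phi+\gamma_\pi(\psi)\|d'\|_\psi.$$
*In particular, if $\|Yd\|_t=0$ and $\gamma(\phi)<\infty$, then $\|Td\|_t\le\gamma(\phi)\|d\|_\phi$.*

**Lemma 3.** *Let $(C_0,M,B_0)$ be a minimal triple with $M$ stable and nonempty. For $h\in\ell_2$ supported on $t\ge0$, put $Xh=\sum_{k\ge0}M^kB_0h_k$. Then $\sum_{i\ge0}|C_0M^iXh|^2\asymp|Xh|^2$, and $X(\psi h)=\psi(M)Xh$ for every scalar causal filter $\psi$. For every weight $\phi$,*
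$$\sup_h\frac{|Xh|}{\|\phi h\|}\asymp\|\phi(M)^{-1}\|,$$
*where $h\ne0$ ranges over finitely supported sequences on $t\ge0$. The constants depend only on the triple.*

**The measurement channel.** The causal rational scalar filters form a principal ideal domain, so $Y_w$ has a Smith form [12]:
$$Y_w=U\begin{bmatrix}D&0\\0&0\end{bmatrix}V,\qquad D=\mathrm{diag}(a_1,\dots,a_\rho).$$
Here $U^{\pm1}$, $V^{\pm1}$ and the nonzero $a_j$ are causal rational filters. Set $a_j=0$ for $\rho<j\le p$, and let $T_j$ be column $j$ of $T_wV^{-1}$. With $e_j$ the standard basis vectors, $T_w=\sum_jT_je_j^*V$.

**Lemma 4.** *There is a constant $c_1$, depending only on the system, such that whenever $\gamma(\phi)<\infty$,*
$$|T_j|\le c_1\gamma(\phi)\big(|\phi|+|a_j|\big)\quad\text{a.e. on the circle, for }1\le j\le p.$$

We distinguish systems by two properties.

- The system is **regular** if $\begin{bmatrix}zI-A&-B_w\\C&0\end{bmatrix}$ has constant rank on $|z|=1$. This rank is $\dim x+\operatorname{rank}Y_w(1/z)$, so regularity means that $a_1,\dots,a_\rho$ have no zeros on the circle.
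- The system is **transparent** if $Y_ww=0$ implies $T_ww=0$ for $w\in\ell_2$. In words, a disturbance that leaves no trace in the measurements calls for no action by the benchmark. Equivalently, $T_j=0$ for all $j>\rho$.

If the matrix above has full column rank on the circle, the system has both properties.

For a regular system, define the filters
$$N_0=\begin{bmatrix}T_1/a_1&\cdots&T_\rho/a_\rho\end{bmatrix},\qquad N=N_0\begin{bmatrix}I_\rho&0\end{bmatrix}U^{-1},\qquad R=\sum_{j>\rho}T_je_j^*V.$$
Then $T_w=NY_w+R$, and so
$$\theta=N\eta+Rw+(T_v-NY_v)v.\tag{2}$$
Let $C_0(\zeta I-M)^{-1}B_0$ be a minimal realization of the strictly anticausal part of $N_0$; the matrix $M$ is stable. Let $b$ be the real finite Blaschke product whose zeros are those of the minimal polynomial of $M$, with multiplicity. Then $bN$ is causal. If $M$ is nonempty, put $\kappa(\phi)=\|\phi(M)^{-1}\|$, which is at least $1$.

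For $h\in\ell_2(\mathbb Z;\mathbb R^\rho)$, let $d(h)$ be the pair with $w=V^{-1}\begin{bmatrix}D^{-1}h\\0\end{bmatrix}$ and $v=0$. Then
$$Yd(h)=U\begin{bmatrix}h\\0\end{bmatrix},\qquad Td(h)=N_0h,\qquad \|d(h)\|_\phi\lesssim\|\phi h\|.$$
If $h$ is supported on $t\ge0$, then $(N_0h)_{-1-i}=C_0M^iXh$ for $i\ge0$. For such $h$, therefore,
$$\|Yd(h)\|_{-1}=0,\qquad \|Td(h)\|_{-1}\asymp|Xh|.\tag{3}$$

**Lemma 5.** *Suppose the system is regular.*

*(a) If $M$ is nonempty, then for every weight $\phi$ there is a scalar causal filter $g$, rational if $\phi$ is, such that on all instances*
$$\|g\|_\infty\lesssim\kappa(\phi),\qquad\|(1-bg)\eta\|\lesssim\kappa(\phi)\|d\|_\phi.$$

*(b) If the system is transparent, then $M$ is nonempty and $\gamma(\phi)\asymp\kappa(\phi)$ for all weights.*

## IV. Non-existence results

We first show that a linear controller cannot adapt to an unknown period. An impulse is close to an average of nearly periodic signals with different periods. A linear controller that handles each of these well would have to anticipate the impulse.

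**Theorem 1.** *No linear controller $\pi$, time-varying or not, satisfies $\sup_{\tau\ge1}\gamma_\pi(\phi_\tau)<\infty$.*

*Proof.* Suppose the supremum is $\bar\gamma<\infty$. Set $v=0$ and let $\mathcal Ew=q-\theta$. The map $\mathcal E$ is linear, and for every $\tau$,
$$\|\mathcal Ew\|\le\bar\gamma\|\phi_\tau w\|\le\bar\gamma\|w\|.$$
By the remark after Lemma 1, there is an impulse $w^0$ at time $0$, with unit direction $e$, such that $\mathcal Ew^0\neq0$.

Fix $k\ge2$. For $i\ge1$, let $w^i$ equal $(1-|j|/k)e$ at the times $jk^i$ with $|j|<k$, and zero elsewhere. Then $\|\phi_{k^i}w^i\|^2=1/(2k)$. The differences $w^i-w^0$ have disjoint supports, and each has energy at most $2k$. Averaging over $i=1,\dots,l$ gives
$$\|\mathcal Ew^0\|\le\frac1l\sum_i\|\mathcal Ew^i\|+\bar\gamma\Big\|\frac1l\sum_i(w^i-w^0)\Big\|\le\frac{\bar\gamma}{\sqrt{2k}}+\bar\gamma\sqrt{\frac{2k}l}.$$
Letting $l\to\infty$ and then $k\to\infty$ gives a contradiction. ∎

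We next show that nonlinear controllers must also pay for adaptation. The class $\mathcal W(\Gamma)$ contains weights that make a thin set of frequencies almost free. An adversary can use these frequencies to disguise the start of another disturbance.

**Theorem 2.** *Suppose the system is regular and transparent. There are constants $c,\Gamma_0>0$, depending only on the system, with the following property. If $\Gamma\ge\Gamma_0$ and a controller $\pi$ satisfies $\sup_{\psi\in\mathcal W(\Gamma)}\gamma_\pi(\psi)<\infty$, then*
$$\gamma_\pi(\phi)\ge c\,\Gamma\,\gamma(\phi)\quad\text{for every weight }\phi.$$
*In particular, no controller makes this supremum finite for all $\Gamma$.*

*Proof.* Call the supremum $\bar\gamma$, and assume $\gamma_\pi(\phi)<\infty$. By Lemma 5 there is $c_2$ with $\gamma(\psi)\le c_2\kappa(\psi)$ for all weights. Set $\Gamma_0=2c_2$ and $G=\Gamma/\Gamma_0\ge1$.

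Fix $\alpha\in(0,1)$. Let $\psi$ be the outer function with modulus $G^{-1/\alpha}$ on the arc of normalized length $\alpha$ centered at $1$, and modulus $1$ elsewhere. We take $\psi(0)>0$, so that $\psi(0)=1/G$.

Put $\psi_k(\zeta)=\psi(\zeta^k)$. This is a weight with a bounded causal inverse. It has modulus $1$ outside a conjugation-symmetric set $I_k$ of normalized measure $\alpha$. Since $M$ is stable,
$$\psi_k(M)=\psi(M^k)\longrightarrow G^{-1}I.$$
Hence $\kappa(\psi_k)\to G$, and $\psi_k\in\mathcal W(\Gamma)$ for large $k$.

Let $h$ be finitely supported on $t\ge0$. Split $h/\psi_k=h'-h''$ in frequency, where
$$h'=\mathbf 1_{I_k^c}\,h/\psi_k,\qquad h''=-\mathbf 1_{I_k}\,h/\psi_k.$$
Then $\|\phi h'\|\le\|\phi h\|$ and $\|\psi_kh''\|\le\sqrt\alpha\,\max_{|\zeta|=1}|h(\zeta)|$.

The sequence $h/\psi_k$ is supported on $t\ge0$. By (3), Lemma 2 applies to $d(h')$ and $d(h'')$ at time $-1$. Since $X(h/\psi_k)=\psi_k(M)^{-1}Xh$, it gives
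$$|\psi_k(M)^{-1}Xh|\lesssim\gamma_\pi(\phi)\|\phi h\|+\bar\gamma\sqrt\alpha\,\max_{|\zeta|=1}|h(\zeta)|.$$
Let $k\to\infty$ and then $\alpha\to0$ to obtain $G|Xh|\lesssim\gamma_\pi(\phi)\|\phi h\|$. Lemmas 3 and 5 now yield
$$\gamma_\pi(\phi)\gtrsim G\kappa(\phi)\gtrsim\Gamma\gamma(\phi).$$
For the last claim, take $\phi=1$ and let $\Gamma\to\infty$. ∎

## V. Regret bounded by the best weight in hindsight

In this section we match Theorem 2. By (2), the main task is to estimate $N\eta=(bN)(b^{-1}\eta)$, and only $b^{-1}\eta$ involves the future. A fixed causal filter $g$ estimates this signal with error
$$\|g\eta-b^{-1}\eta\|=\|(1-bg)\eta\|.$$
We show that least squares competes with all such filters in a ball, however long they are.

Let $b=\sum_{k\ge0}b_k\zeta^k$ be any real finite Blaschke product, and let $G>0$. For a real scalar sequence $g\in\ell_2$ supported on $t\ge0$, write $e(g)=\eta-bg\eta$. At time $t$, compute
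$$\varepsilon_t=\min_{\|g\|\le G}\|e(g)\|_t,\qquad \lambda_t=\varepsilon_t^2/G^2.$$
Let $g^t$ be the minimizer of least norm of
$$F_t(g)=\lambda_t\|g\|^2+\|e(g)\|_t^2,$$
and output $\xi_t=(g^t\eta)_t$. We call this causal rule the $(b,G)$-*predictor*.

Only finitely many coefficients of $g$ affect $\|e(g)\|_t$. Both problems are therefore finite-dimensional least-squares problems, with at most as many unknowns as there have been steps since $\eta$ began.

**Theorem 3.** *Let $\beta=\sum_kk|b_k|$. For every vector-valued $\eta\in\ell_2$ that vanishes at sufficiently negative times,*
$$\|\xi-b^{-1}\eta\|^2\le(2+4\beta^2G^2)\inf_{\|g\|\le G}\|(1-bg)\eta\|^2.$$

*Proof.* Let $\varepsilon^2$ be the infimum. The sequences $\varepsilon_t$ and $\lambda_t$ are nondecreasing, and $\varepsilon_t\le\varepsilon$. Comparison with a filter attaining $\varepsilon_t$ gives
$$F_t(g^t)\le2\varepsilon_t^2,\qquad \|g^t\|\le\sqrt2\,G.\tag{4}$$
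When $\lambda_t=0$, the second bound follows from the choice of least norm.

*Step 1: the filter moves little.* Define the seminorm
$$[\delta]_t^2=\lambda_t\|\delta\|^2+\|b\delta\eta\|_t^2.$$
Since $g^t$ minimizes a quadratic, $F_t(g^t+\delta)=F_t(g^t)+[\delta]_t^2$. Put
$$\sigma_t=[g^t-g^{t-1}]_{t-1},\qquad r_t=|e(g^t)_t|.$$
Because $\lambda_t\ge\lambda_{t-1}$,
$$F_t(g^t)\ge F_{t-1}(g^t)+r_t^2=F_{t-1}(g^{t-1})+\sigma_t^2+r_t^2.$$
All these quantities vanish before $\eta$ begins. Summing and using (4), we get
$$\|\sigma\|^2+\|r\|^2\le2\varepsilon^2.\tag{5}$$

*Step 2: a small move changes the output little.* Let $\bar g$ attain $\varepsilon_t$. Scalar convolutions commute, so for every $\delta\in\ell_2$ supported on nonnegative times,
$$\delta\eta=\delta\,e(\bar g)+\bar g\,(b\delta\eta).$$
Evaluate this at a time $s\le t$ and apply Cauchy–Schwarz to each convolution. Since $\varepsilon_t=G\sqrt{\lambda_t}$,
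$$|(\delta\eta)_s|\le\|\delta\|\,\varepsilon_t+G\|b\delta\eta\|_t\le\sqrt2\,G\,[\delta]_t.\tag{6}$$
The constant in (6) does not depend on the size of $\eta$.

*Step 3: summation.* By the definition of $\xi$,
$$(b\xi-\eta)_t=-e(g^t)_t-\sum_{k\ge1}b_k\sum_{i=0}^{k-1}\big((g^{t-i}-g^{t-i-1})\eta\big)_{t-k}.$$
In each term $t-k\le t-i-1$, so (6) applies at time $t-i-1$. Thus
$$|(b\xi-\eta)_t|\le r_t+\sqrt2\,G\sum_{k\ge1}|b_k|\sum_{i=0}^{k-1}\sigma_{t-i}.$$
The triangle inequality, Cauchy–Schwarz and (5) give
$$\|b\xi-\eta\|^2\le\big(\|r\|+\sqrt2\,G\beta\|\sigma\|\big)^2\le(2+4\beta^2G^2)\,\varepsilon^2.$$

Finally, $\xi$ is bounded by (4), and both $b$ and $b^{-1}$ have absolutely summable Fourier coefficients. Hence $\xi-b^{-1}\eta=b^{-1}(b\xi-\eta)$. The filter $b^{-1}$ is an isometry of $\ell_2$, which completes the proof. ∎

We can now prove the main result.

**Theorem 4.** *Suppose the system is regular. There is a constant $c$, depending only on the system, such that the following hold.*

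*(a) If the system is transparent, then for every $\Gamma\ge\gamma(1)$ there is a controller such that, on every instance,*
$$\mathrm{Reg}(w,v)\le c\,\Gamma^2\inf_{\phi\in\mathcal W(\Gamma)}\gamma(\phi)^2\big(\|\phi w\|^2+\|v\|^2\big).$$
*One such controller is*
$$u_t=-K\hat x_t+\Lambda^{-1/2}\big((bN)\xi\big)_t,$$
*where $\xi$ is the output of the $(b,G)$-predictor and $G$ is a fixed multiple of $\Gamma$.*

*(b) If the system is not transparent, there is one finite-dimensional, linear, time-invariant controller $\pi$ with $\gamma_\pi(\phi)\le c\,\gamma(\phi)$ for every weight $\phi$.*

*Proof.* (a) By Lemma 5, each $\phi\in\mathcal W(\Gamma)$ has a filter $g$ with
$$\|g\|\le\|g\|_\infty\lesssim\Gamma,\qquad\|(1-bg)\eta\|\lesssim\gamma(\phi)\|d\|_\phi.$$
Choose $G\asymp\Gamma$ so that all these filters satisfy $\|g\|\le G$. The stated controller has $q=bN\xi$. Since $\Gamma\ge\gamma(1)>0$, Theorem 3 gives
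$$\|q-N\eta\|\le\|N\|_\infty\|\xi-b^{-1}\eta\|\lesssim\Gamma\gamma(\phi)\|d\|_\phi.$$
As $R=0$, equation (2) gives $\|\theta-N\eta\|\lesssim\|v\|$. The claim follows from Lemma 1, because the controller does not depend on $\phi$.

(b) Let $\gamma(\phi)<\infty$. For $j>\rho$, Lemma 4 gives $|T_j|\le c_1\gamma(\phi)|\phi|$. Hence $\|Rw\|\lesssim\gamma(\phi)\|\phi w\|$. If $M$ is empty, then $N$ is causal and $q=N\eta$ suffices by (2).

Otherwise, fix a nonzero entry of some $T_j$ with $j>\rho$. By spectral factorization there is a rational weight $\psi$ whose modulus is proportional to that of this entry. Then $|\psi|\lesssim\gamma(\phi)|\phi|$. Take the filter $g$ that Lemma 5(a) assigns to $\psi$, and set $q=bNg\eta$. This controller does not depend on $\phi$, and (2) gives
$$\|q-\theta\|\lesssim\kappa(\psi)\|d\|_\psi+\|Rw\|\lesssim\gamma(\phi)\|d\|_\phi.\qquad∎$$

Part (a) also bounds the regret by the error of the best linear predictor of $w$ in hindsight. That predictor may be matrix-valued and of any order.

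**Corollary 1.** *Suppose the system is regular and transparent, and let $H\ge1$. There are a controller and a constant $c_H$, depending only on the system and $H$, such that on every instance*
$$\mathrm{Reg}(w,v)\le c_H\Big(\inf_\Phi\|\Phi w\|^2+\|v\|^2\Big).$$
*The infimum is over all causal $p\times p$ filters with $\Phi(0)=I$ and $\|\Phi\|_\infty\le H$.*

*Proof.* Let $\phi$ be the outer factor of $H^{-p}\det\Phi$. It is a weight with $|\phi(0)|\ge H^{-p}$. Since $\|\operatorname{adj}\Phi\|_\infty\le H^{p-1}$, we have $\|\phi w\|\le\|\Phi w\|$.

The function $-\log|\phi|$ is nonnegative and harmonic in the disk. Harnack's inequality gives
$$-\log|\phi(\zeta)|\le\frac{2p\log H}{1-|\zeta|}.$$
Cauchy's formula, on a circle inside the disk that encloses the spectrum of $M$, now bounds $\kappa(\phi)$ in terms of $H$ and the system. By Lemma 5, all these weights lie in one class $\mathcal W(\Gamma)$. Apply Theorem 4(a). ∎

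Taking $H=2$ covers the energy and all seasonal pathlengths. The proof also shows that all the $\phi_\tau$ lie in one class $\mathcal W(\Gamma)$. By Theorem 1, the controller in Theorem 4(a) must therefore be nonlinear when $\Gamma$ is large.

## VI. Regret bounds in systems with zeros on the unit circle

If the system is not regular, $N$ may have poles on the circle. Near such a pole the sensors are nearly blind, so no weight in $\mathcal W(\Gamma)$ can discount those frequencies heavily. We can therefore cut them out. The resulting filter is no longer rational, and we use a separate predictor for each prediction horizon. The errors of these predictors grow slowly enough to be summed.

**Theorem 5.** *For every system satisfying (A1) and (A2), and every $\Gamma\ge\gamma(1)$, there are a controller and a constant $c_\Gamma$, depending only on the system and $\Gamma$, such that on every instance*
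$$\mathrm{Reg}(w,v)\le c_\Gamma\inf_{\phi\in\mathcal W(\Gamma)}\gamma(\phi)^2\big(\|\phi w\|^2+\|v\|^2\big).$$

We do not determine the optimal growth of $c_\Gamma$ for systems that are not regular.

*Proof.* Let $\phi\in\mathcal W(\Gamma)$. In this proof, constants and choices may depend on $\Gamma$, but never on $\phi$.

*Step 1: removing the poles.* Consider the Gevrey class of functions on the circle whose $k$th derivatives are bounded by $c^{k+1}(k!)^{3/2}$ for some $c$. It is an algebra, it contains the real-analytic functions, and it contains cutoff functions with arbitrarily small support [17, §§1.3–1.4]. Integration by parts shows that the Fourier coefficients of each member are $O(e^{-c'|k|^{2/3}})$ for some $c'>0$.

Let $j\le\rho$. Each pole of $T_j/a_j$ on the circle has a neighborhood on which $|T_j|\ge2c_1\Gamma|a_j|$. On that neighborhood, Lemma 4 gives $|T_j|\le2c_1\Gamma|\phi|$. Choose a conjugation-symmetric Gevrey cutoff $0\le\chi_j\le1$ that is supported in these neighborhoods and equals $1$ near the poles. For $j>\rho$, set $\chi_j=1$. Then $|\chi_jT_j|\le2c_1\Gamma|\phi|$ for every $j$.

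Define
$$N'=\sum_{j\le\rho}(1-\chi_j)\frac{T_j}{a_j}e_j^*U^{-1}=\sum_{k\in\mathbb Z}N'_k\zeta^k.$$
This is a Gevrey function, so $\|N'_k\|\lesssim e^{-c'|k|^{2/3}}$. Moreover, $T_w-N'Y_w=\sum_j\chi_jT_je_j^*V$. Consequently
$$\|\theta-N'\eta\|\lesssim\|d\|_\phi.\tag{7}$$

*Step 2: bounding $1/\phi$.* Take a minimal realization of the sequence $\Lambda^{-1/2}B_u^*(A_c^*)^kPB_w$, $k\ge0$. Its state matrix $M_1$ is stable, and it is nonempty by (A2).

If $w$ is supported on $t\ge0$ and $v=0$, then $\|\eta\|_0=0$, and (1) gives
$$\theta_{-i}=-\sum_{k\ge0}\Lambda^{-1/2}B_u^*(A_c^*)^{i+k}PB_ww_k\qquad(i\ge0).$$
Lemmas 2 and 3 therefore give $\|\phi(M_1)^{-1}\|\lesssim\Gamma$. This bounds $-\log|\phi|$ at an eigenvalue of $M_1$, which is a fixed point of the open disk. By Harnack's inequality, there is a constant $\ell$ such that
$$|1/\phi(\zeta)|\le e^{\ell/(1-|\zeta|)}\qquad(|\zeta|<1).$$

*Step 3: predicting $k$ steps ahead.* For $k\ge1$, let $f_k$ be the Taylor polynomial of $1/\phi$ of degree $k-1$. Cauchy's estimate on the circle of radius $1-1/(2\sqrt k)$ gives
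$$\|f_k\|_\infty\le G_k:=k\,e^{(2\ell+1)\sqrt k}.$$
We can write $f_k\phi=1-\zeta^kg$ with $g$ causal. Then $\|g\|\le G_k$ and $\|(1-\zeta^kg)\eta\|\le G_k\|\phi\eta\|$.

Let $\xi^{(k)}$ be the output of the $(\zeta^k,G_k)$-predictor. Theorem 3, with $\beta=k$, gives
$$\|\xi^{(k)}-\zeta^{-k}\eta\|\le3kG_k^2\|\phi\eta\|\lesssim kG_k^2\|d\|_\phi.$$
The last step uses $\phi\eta=Y_w\phi w+Y_v\phi v$.

*Step 4: the controller.* Set
$$q_t=\sum_{k\ge0}N'_k\eta_{t-k}+\sum_{k\ge1}N'_{-k}\,\xi^{(k)}_t.$$
The second series converges because $|\xi_t^{(k)}|\le\sqrt2\,G_k\|\eta\|_t$. The rule is causal and does not depend on $\phi$. Furthermore,
$$\|q-N'\eta\|\lesssim\|d\|_\phi\sum_{k\ge1}k^3e^{(4\ell+2)\sqrt k-c'k^{2/3}}\lesssim\|d\|_\phi.$$
Combining this with (7), Lemma 1 and $\gamma(\phi)\ge\gamma(1)>0$ proves the theorem. ∎

## VII. Example

Consider the double integrator of [1], with the position measured:
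$$A=\begin{bmatrix}1&0.1\\0&1\end{bmatrix},\qquad B_u=B_w=\begin{bmatrix}0\\0.1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad L=I.$$
Assumptions (A1) and (A2) hold. The equations $Cx=0$ and $(zI-A)x=B_ww$ force $x=0$ and $w=0$, so the system is regular and transparent.

Let $w$ consist of $k$ repetitions of a pattern $a\in\mathbb R^\tau$. Its seasonal pathlength at lag $\tau$ is $2|a|^2$. The controller of Corollary 1 with $H=2$ knows neither $a$ nor $\tau$, and its regret is at most $c_H(2|a|^2+\|v\|^2)$ for every $k$.

Now take any finite-dimensional stabilizing time-invariant linear controller, such as those designed in [1]. Its error filter $w\mapsto q-\theta$ is rational and nonzero, so it vanishes at only finitely many frequencies. For a periodic sinusoid at any other frequency, its regret grows linearly in $k$, even when $v=0$. The cost of our improvement is that the memory and computation per step grow with time.

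## Appendix: Proofs of the lemmas

**Proof of Lemma 1.** Given a controller and $\eta$ up to time $t$, the observer equations recursively determine $\hat x$, $y$, $u$ and $q$ up to time $t$. Conversely, a causal map $\eta\mapsto q$ defines the controller $u=\Lambda^{-1/2}q-K\hat x$. These constructions are inverse to each other and preserve linearity.

Put $\nu=u+Kx$ and $\mu_t=\sum_{k\ge0}(A_c^*)^kPB_ww_{t+k}$. The Riccati equation gives
$$|Lx_t|^2+|u_t|^2=\nu_t^*\Lambda\nu_t+x_t^*Px_t-x_{t+1}^*Px_{t+1}+2x_{t+1}^*PB_ww_t-w_t^*B_w^*PB_ww_t.$$
We have $PB_ww_t=\mu_t-A_c^*\mu_{t+1}$ and $x_{t+1}-A_cx_t=B_u\nu_t+B_ww_t$. On a square-summable trajectory, it follows that
$$\sum_tx_{t+1}^*PB_ww_t=\sum_t(B_u\nu_t+B_ww_t)^*\mu_t.$$
The cost is therefore
$$\|\Lambda^{1/2}\nu+\Lambda^{-1/2}B_u^*\mu\|^2=\|q-\theta\|^2$$
plus a function of $w$ alone. Since $A_c$ is stable, the benchmark may choose any $\nu\in\ell_2$, so it makes this square zero. Thus the regret is $\|q-\theta\|^2$. By detectability, the cost is finite exactly when $q\in\ell_2$, so the identity also holds when either side is infinite.

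Finally, choose $F$ with $A-B_wF$ stable. Given $\eta$, solve $s_{t+1}=(A-B_wF)s_t-E\eta_t$ and set $S\eta=(-Fs,\ \eta-Cs)$. For this pair, $\tilde x=s$, and so $YS\eta=\eta$. ∎

**Proof of Lemma 2.** If $d$ and $d'$ are instances, the controller produces the same $q$ on both up to time $t$. The claim then follows from Lemma 1 and the triangle inequality.

In general, let $d_k$ and $d_k'$ be the truncations of $d$ and $d'$ to times $s\ge-k$. Let $\omega_k$ be the truncation of $Y(d_k-d'_k)$ to times $s\le t$. Then $\omega_k\to0$ in $\ell_2$. The pairs $d_k-S\omega_k$ and $d'_k$ are instances with the same $\eta$ up to time $t$, and they converge to $d$ and $d'$. Both sides of the inequality are continuous on $\ell_2$, so we may pass to the limit.

For the last claim, take $d'=0$ and $\psi=\phi$, and take the infimum over $\pi$. ∎

**Proof of Lemma 3.** The first claim holds because the observability Gramian is positive definite. The second follows by expanding the convolution, which converges absolutely because $M$ is stable.

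An outer function has no zeros in the disk, so $Xh=\phi(M)^{-1}X(\phi h)$. By Beurling's theorem [16], the sequences $\phi h$ with $h$ finitely supported are dense among $\ell_2$ sequences on $t\ge0$. The supremum therefore equals $\|\phi(M)^{-1}X\|$. By controllability $X$ is onto, so this is comparable to $\|\phi(M)^{-1}\|$. ∎

**Proof of Lemma 4.** For a scalar $s\in\ell_2$, let $w=V^{-1}e_js$ and $d=(w,0)-SY_ww$. Then $Yd=0$, $T_ww=T_js$, and $\|Y_ww\|\lesssim\|a_js\|$. Lemma 2 with $t=\infty$, together with $\gamma(\phi)\ge\gamma(1)>0$, gives
$$\|T_js\|^2\lesssim\gamma(\phi)^2\big(\|\phi s\|^2+\|a_js\|^2\big).$$
Let the Fourier transform of $s$ be the indicator of an arbitrary conjugation-symmetric measurable set. All the moduli involved are conjugation-symmetric, so the pointwise bound follows. ∎

**Proof of Lemma 5.** (a) The matrix $\phi(M)^{-1}$ is a real polynomial in $M$. Write it as $f(M)$, where the degree of $f$ is less than that of the minimal polynomial. On this finite-dimensional space of polynomials, $\|f(M)\|$ is a norm. Hence $\|f\|_\infty\lesssim\kappa(\phi)$.

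Since $(f\phi)(M)=I$, the function $1-f\phi$ vanishes at the zeros of $b$, with multiplicity. Thus $f\phi=1-bg$ for a causal filter $g$, and
$$\|g\|_\infty\le1+\|f\|_\infty\lesssim\kappa(\phi).$$
Finally,
$$\|(1-bg)\eta\|\le\|f\|_\infty\|Y_w\phi w+Y_v\phi v\|\lesssim\kappa(\phi)\|d\|_\phi.$$

(b) Here $R=0$. If $M$ were empty, then $T_w=NY_w$ would be strictly causal, contradicting (1) and (A2).

With $g$ from part (a), the controller $q=bNg\eta$ has $q-N\eta=-N(1-bg)\eta$. By (2), this gives $\gamma(\phi)\lesssim\kappa(\phi)$. Conversely, (3) and Lemma 2 give $|Xh|\lesssim\gamma(\phi)\|\phi h\|$ for every $h$ supported on $t\ge0$. Lemma 3 then gives $\kappa(\phi)\lesssim\gamma(\phi)$. ∎
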